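\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\W}{\overline{W}}

\begin{document}

\title{\bf A first order H-J system in debt management: counterexamples
and a short existence proof under a slope condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Marigonda and Nguyen (arXiv:2102.03884) on feedback
equilibria for a deterministic debt problem with currency devaluation. Two
explicit examples show that it is false as stated. We give a short proof of a
corrected version. In the hypotheses and in the upper bound for the value
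function, the cheapest constant strategy is replaced by the constant strategy
that is cheapest at the bond price it induces. We also impose a slope condition
on the cost of this strategy, and show that it cannot be omitted. The condition
holds if the bankruptcy cost is small, in which case the original statement is
recovered, or if the devaluation cost is sufficiently convex. Throughout, the
salvage rate is positive and the growth rate lies strictly between zero and the
interest rate.

\medskip\noindent
{\bf Key words.} Hamilton-Jacobi equations, debt management, feedback
equilibria, counterexamples
\end{abstract}

\section{Introduction}

The subject of this note is the system
\begin{equation}\label{HJ}
\begin{cases}
rV~=~H(x,V',p),\\[2pt]
(r+\lambda+v)\,p-(r+\lambda)~=~H_\xi(x,V',p)\,p',\\[2pt]
v~=~\operatorname{argmin}_{w\ge0}\{c(w)-wxV'\},
\end{cases}
\end{equation}
together with the conditions
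\begin{equation}\label{BC}
V(0)=0,\qquad V(x^*)=B,\qquad p(0)=1,\qquad p(x^*)=\theta .
\end{equation}
It describes a game between a sovereign borrower and risk-neutral lenders. When
the debt-to-income ratio $x$ reaches $x^*$, the borrower goes bankrupt at cost
$B$ and the lenders recover a fraction $\theta$ of their capital. The unknowns are
\begin{itemize}
\item the optimal cost $V$ of the borrower, who chooses a repayment rate $u$
and a devaluation rate $v$;
\item the bond price $p$, which reflects future devaluation and bankruptcy.
\end{itemize}

The model goes back to Nu\~no and Thomas \cite{NT}; see \cite{BN,CGN} for related
ones. Without devaluation, the deterministic problem was solved by Bressan,
Marigonda, Nguyen and Palladino \cite[Section 4]{BMNP}. Devaluation was added by
Marigonda and Nguyen \cite{MN18,MN}. Let $W$ and $p_c$ be the cost and the bond
price of the cheapest strategy that keeps $x$ constant. Theorem 3.5 of \cite{MN}
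asserts that, if
\begin{equation}\label{old}
W(x^*)>B\qquad\text{and}\qquad\theta\le p_c(x^*),
\end{equation}
then there is an equilibrium with $V^*$ Lipschitz and strictly increasing, $p^*$
nonincreasing, and $V^*\le W$. (The bound is printed with an undefined $W^*$,
which we read as $W$.)

\emph{This statement is false, so we cannot prove it in its printed form.} Once
the bonds are priced at $p_c$, the borrower may prefer to devalue faster than the
rate on which that price was based. This is the inflationary bias of
\cite{KP,NT}. The cost $\W$ and price $\bar p$ of a true steady state therefore
differ from $W$ and $p_c$. Moreover, the slope inequality that \cite{MN} derives
for $W$ can fail for $\W$. For $0<\mu<r$ and $\theta>0$, with the regularity
conventions of Remark \ref{reg}, we prove the following.
\begin{itemize}
\item All the conclusions above hold if $(W,p_c)$ is replaced by $(\W,\bar p)$
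and the slope inequality, called (S) below, is assumed (Theorem \ref{main}).
\item If $B$ is below an explicit threshold, the printed statement holds
(Corollary \ref{small}).
\item Without (S) there may be no equilibrium with nonincreasing price, even when
\eqref{old} and its corrected form both hold (Proposition \ref{ex1}). In a second
example satisfying \eqref{old}, no equilibrium has $V^*\le W$
(Proposition \ref{ex2}).
\end{itemize}

The plan of the construction is taken from \cite{BMNP,MN}: solve backward from
$x^*$, restart at each contact with the cost of a constant strategy by
approximating from below, and conclude by verification. The simplification is to
use $(V',p)$ as unknowns, which makes the system explicit, and to control its
singular set by one comparison lemma. This removes the implicit branches of
$H^{-1}$, the convex duality, the H\"older estimates and the quantitative bound
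on the step length used in \cite{MN}. We need only elementary ODE theory and
Ascoli's theorem, and we use no result of the cited papers.

Section 2 sets up the problem, Section 3 proves the corrected theorem, and
Section 4 contains the counterexamples.

\section{The model and the system of Hamilton-Jacobi equations}

\subsection{The deterministic debt management problem}

Fix $0<\mu<r$, $\lambda\ge0$, $x^*>0$, $B>0$ and $0<\theta\le1$. The restrictions
on $\mu$ and $\theta$ are implicit in \cite{MN}. Set
\[
a\doteq r+\lambda,\qquad \kappa\doteq r-\mu,\qquad
\varphi(x,p;u,v)\doteq\frac{ax-u}{p}-(\lambda+\mu+v)x .
\]
The costs satisfy
\begin{itemize}
\item[\bf(A1)] $L\in C^2([0,1[)$, $L(0)=0$, $L'>0$, $L''>0$, and $L(1-)=+\infty$;
\item[\bf(A2)] $c\in C^2([0,+\infty[)$, $c(0)=0$, $c'>0$, and $c''>0$.
\end{itemize}
Given a price $p^*:[0,x^*]\to\,]0,1]$, the borrower minimizes
\begin{equation}\label{J}
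\int_0^{T_b}e^{-rt}\,[L(u(t))+c(v(t))]\,dt+e^{-rT_b}B
\end{equation}
over measurable controls $u\in[0,1[$, $v\ge0$ and absolutely continuous solutions of
\begin{equation}\label{dyn}
\dot x=\varphi(x,p^*(x);u,v),\qquad x(0)=y,\qquad x(t)\in[0,x^*].
\end{equation}
Here $T_b=\inf\{t\ge0:x(t)=x^*\}\le+\infty$.

\begin{definition}\label{eq}
Feedbacks $u^*,v^*$, a price $p^*$ and a continuous function $V^*$ on $[0,x^*]$
form an \emph{equilibrium} if each $y$ is assigned a solution of \eqref{dyn} with
$(u,v)=(u^*(x),v^*(x))$, consistently under time shifts, such that
\begin{itemize}
\item[(i)] this solution minimizes \eqref{J}, with cost $V^*(y)$;
\item[(ii)] with $E(t)\doteq\exp\{-\int_0^t(a+v^*(x(s)))\,ds\}$, one has
$p^*(y)=\int_0^{T_b}aE(t)\,dt+\theta E(T_b)$.
\end{itemize}
\end{definition}
In particular $V^*(x^*)=B$ and $p^*(x^*)=\theta$, as in \eqref{BC}.

\begin{remark}\label{reg}
Definition 2.1 of \cite{MN} also asks for piecewise Lipschitz controls and a
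lower semicontinuous price. The price proposed there is in fact nonincreasing and
left continuous, hence \emph{upper} semicontinuous, and the controls are
\emph{locally} Lipschitz between finitely many points. Our equilibrium has this
same regularity. The counterexamples assume none of it.
\end{remark}

\subsection{Properties of $H$ and normal form}

The Hamiltonian is
\begin{equation}\label{H}
H(x,\xi,p)\doteq\inf_{0\le u<1,\ v\ge0}\{L(u)+c(v)+\xi\,\varphi(x,p;u,v)\}.
\end{equation}
A \emph{state} is a triple $z=(x,\xi,p)$ with $x,p>0$ and $x\xi<\sup c'$. At a
state, the infimum is attained only at
\[
u(z)=(L')^{-1}\big(\max\{\xi/p,L'(0)\}\big),\qquad
v(z)=\nu(x\xi),\qquad \nu(s)\doteq(c')^{-1}\big(\max\{s,c'(0)\}\big).
\]
These are locally Lipschitz, nondecreasing functions of $\xi/p$ and of $x\xi$,
respectively. Put
\[
f(z)\doteq\varphi(x,p;u(z),v(z)),\qquad g(z)\doteq(a+v(z))p-a .
\]
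The envelope theorem and the definitions give
\begin{equation}\label{grad}
H_\xi=f,\qquad H_x=\Big(\kappa-\frac gp\Big)\xi,\qquad
H_p=-\frac{ax-u}{p^2}\,\xi,\qquad pf=\kappa px-u-xg .
\end{equation}
On the open set of states with $f>0$, consider the locally Lipschitz system
\begin{equation}\label{ode}
p'=\frac{\min\{g,0\}}{f},\qquad \xi'=\frac{r\xi-H_x-H_p\,p'}{f}.
\end{equation}
Along a solution we write $V\doteq H(x,\xi,p)/r$. The second equation says that
$V'=\xi$. Hence $(V,p)$ solves \eqref{HJ} wherever $g\le0$.

\section{An equilibrium solution}

\subsection{Constant strategies}

A \emph{rest state} is a state with $f=g=0$. By \eqref{grad}, in terms of $m=px$
this means
\[
u=\kappa m,\qquad \xi=pL'(\kappa m),\qquad v=\nu\big(mL'(\kappa m)\big),\qquad
x=m\,(1+v/a).
\]
The last expression increases continuously and strictly from $0$ to $+\infty$ on
the interval of $m$ where it is defined. So each $x>0$ has exactly one rest state
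$\bar z(x)=(x,\bar\xi(x),\bar p(x))$. Call its controls $\bar u,\bar v$, and set
\[
\W(x)\doteq\frac{H(\bar z(x))}r=\frac{L(\bar u(x))+c(\bar v(x))}{r}.
\]
These functions extend continuously to $x=0$, with $\W(0)=0$ and $\bar p(0)=1$.
Define $x^\flat$ by $x^\flat L'(\kappa x^\flat)=c'(0)$. The functions are $C^1$ on
$[0,x^\flat]$ and on $[x^\flat,+\infty[$. Moreover $\W$ is strictly increasing,
$\bar p$ is nonincreasing, and $\bar p=1$ exactly on $[0,x^\flat]$. By \eqref{grad},
\begin{equation}\label{Wp}
r\W'=\bar\xi\cdot\Big(\kappa-(\lambda+\mu+\bar v)\,\frac{x\bar p'}{\bar p}\Big).
\end{equation}
At $x^\flat$ we use right derivatives. By \eqref{Wp}, $\W'$ is then upper
semicontinuous. The slope condition is
\begin{itemize}
\item[\bf(S)] $\W'(x)<\bar\xi(x)$ whenever $0<\W(x)<B$.
\end{itemize}

\begin{remark}\label{whenS}
For $x<x^\flat$, \eqref{Wp} gives $\W'=\kappa\bar\xi/r<\bar\xi$. Thus (S) holds if
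$B\le\W(x^\flat)$. For $x\ge x^\flat$, differentiating the equations of the rest
state gives
\[
-\frac{x\bar p'}{\bar p}=\frac{\Lambda}{\Lambda+\kappa(a+\bar v)c''(\bar v)},
\qquad \Lambda\doteq\bar uL'(\bar u)+\bar u^2L''(\bar u).
\]
There the inequality in (S) is equivalent to
$(\lambda+\bar v)\Lambda<\mu\kappa(a+\bar v)c''(\bar v)$. So (S) also holds, for
any $B$, if $uL'(u)+u^2L''(u)\le\mu\kappa\inf c''$ whenever $L(u)<rB$.
\end{remark}

\begin{remark}\label{compare}
In \cite{MN}, $v_c(x)$ minimizes the convex function
$\Phi(v)=L\big(\frac{\kappa ax}{a+v}\big)+c(v)$, and $p_c=a/(a+v_c)$. The letter
$W$ is used there for both
\[
W_H(x)\doteq\frac1r\sup_{\xi\ge0}H(x,\xi,p_c(x))\qquad\text{and}\qquad
W_c(x)\doteq\frac1r\,\Phi(v_c(x)),
\]
in Definition 3.3 and Proposition 3.4 respectively. We have
\begin{equation}\label{order}
W_H\le W_c\le\W,\qquad \bar p\le p_c,
\end{equation}
with equalities on $[0,x^\flat]$. Indeed, $\varphi(x,p_c;\kappa p_cx,v_c)=0$,
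$r\W=\Phi(\bar v)$, and $\Phi'(\bar v)\ge(1-\frac{\kappa}{a+\bar v})c'(\bar v)>0$.
For $x>x^\flat$ it follows that $v_c<\bar v$. The proof of Proposition 3.4 in
\cite{MN} treats $p_c$ as the price of a rest state, which is therefore incorrect
for $x>x^\flat$. Condition (S) is the inequality (3.21) of that proposition,
written for the actual rest states.
\end{remark}

The following comparison is the key to the construction.

\begin{lemma}\label{key}
Let $z=(x,\xi,p)$ be a state with $\xi\ge0$.
\begin{itemize}
\item[(a)] Suppose that $H(z)<r\W(x)$, $f(z)\ge0$, and either $p\le\bar p(x)$ or
$g(z)\le0$. Then $\xi<\bar\xi(x)$, $f(z)>0$ and $g(z)\le0$.
\item[(b)] If $H(z)\ge r\W(x)$ and $p\ge\bar p(x)$, then $z=\bar z(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $u,v$ be the controls of $z$, and suppose first that $p\le\bar p$. Since
$f(z)\ge0$, we have $u\le ax$, so $\varphi(x,\bar p;u,v)\le f(z)$. Testing
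$H(\bar z)$ with $(u,v)$ gives
\[
r\W\le L(u)+c(v)+\bar\xi f(z)=H(z)+(\bar\xi-\xi)f(z).
\]
Hence $f(z)>0$ and $\xi<\bar\xi$. Then $v\le\bar v$, and so $g(z)\le g(\bar z)=0$.

If instead $p>\bar p$ and $g(z)\le0$, then $v<\bar v$. Hence $\xi<\bar\xi$ and
$u\le\bar u$, and \eqref{grad} gives $pf(z)>\kappa\bar px-\bar u=0$.

(b) Here $\xi>0$, because $H(x,0,p)=0$. Testing $H(z)$ with $(\bar u,\bar v)$ gives
\[
r\W\le H(z)\le r\W+\xi\,\varphi(x,p;\bar u,\bar v).
\]
Since $\bar u<ax$, the last term is negative if $p>\bar p$. So $p=\bar p$, and
$(\bar u,\bar v)$ is the minimizer at $z$. As $\bar u>0$, this gives
$\xi=\bar pL'(\bar u)=\bar\xi$.
\end{proof}

\subsection{Existence of an equilibrium}

\begin{theorem}\label{main}
Let $0<\mu<r$, and assume (A1), (A2), (S) and
\begin{equation}\label{new}
\W(x^*)>B,\qquad 0<\theta\le\bar p(x^*).
\end{equation}
Then there is an equilibrium in which $V^*$ is Lipschitz and strictly increasing,
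$p^*$ is nonincreasing and left continuous, and
\[
V^*(x)\le\W(x)\qquad\text{for all }x\in[0,x^*].
\]
It satisfies \eqref{BC}. Outside a finite set, $u^*,v^*$ are locally Lipschitz and
$(V^*,p^*)$ is a $C^1$ solution of \eqref{HJ}.
\end{theorem}

\subsubsection{Backward solutions}

Call a state \emph{regular} if
\[
\xi>0,\qquad f>0,\qquad g\le0,\qquad H<r\W(x).
\]
An \emph{arc} is a solution of \eqref{ode} on an interval, made of regular states.
By Lemma \ref{key}(a), regular states satisfy
\begin{equation}\label{bd}
0<\xi<\bar\xi(x),\qquad p\le1,\qquad H>0 .
\end{equation}
Thus any sequence of regular states with $x\to y>0$ and $p$ bounded away from zero
has a cluster point which is a state. At that point $\xi\ge0$, $f\ge0$ and $g\le0$.

\begin{lemma}\label{cont}
Every regular state $(y,\xi_0,p_0)$ is the right end of an arc on some interval
$]\alpha,y]$, with $0\le\alpha<y$ and
\begin{equation}\label{end}
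V(\alpha+)=\W(\alpha),\qquad p(\alpha+)\le\bar p(\alpha).
\end{equation}
\end{lemma}

\begin{proof}
Let $]\alpha,y]$ be the largest interval on which the backward solution of
\eqref{ode} exists and $V<\W$. Since $H_x$ and $H_p$ contain the factor $\xi$, the
function $\xi$ solves a linear homogeneous equation and stays positive. On an
interval where $g>0$, the price is constant and $f\xi'=(\mu+g/p)\xi>0$, so $v$ and
$g$ are nondecreasing there. As $g\le0$ at $y$, there is no such interval. Hence
the solution is an arc.

If $\alpha=0$, then \eqref{end} follows from $0<V<\W$ and $p\le1$. If $\alpha>0$,
then since $p\ge p_0$ there is a cluster state $z$ as $x\downarrow\alpha$. If we
had $H(z)<r\W(\alpha)$, Lemma \ref{key}(a) would give $f(z)>0$, and the solution
would continue past $\alpha$ with $V<\W$. So $H(z)=r\W(\alpha)$, and
Lemma \ref{key}(b) excludes $p(\alpha+)>\bar p(\alpha)$.
\end{proof}

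\begin{lemma}\label{slope}
Assume (S), and let $0<\W(y)<B$. There is $\delta\in\,]0,y[$ such that
$\xi\ge\W'(x)+\delta$ for every regular state with
\[
|x-y|\le\delta,\qquad p\ge\bar p(y)-\delta,\qquad H/r\ge\W(y)-\delta .
\]
\end{lemma}

\begin{proof}
Otherwise, letting $\delta\to0$, we find a cluster state $(y,\xi,p)$ with
$p\ge\bar p(y)$, $H\ge r\W(y)$ and, by upper semicontinuity, $\xi\le\W'(y)$.
Lemma \ref{key}(b) gives $\xi=\bar\xi(y)$, against (S).
\end{proof}

\begin{lemma}\label{restart}
Assume (S), and let $0<\W(y)<B$. There is an arc $z(\cdot)$ on some interval
$]\alpha,y[$ that satisfies \eqref{end} and $z(y-)=\bar z(y)$.
\end{lemma}

\begin{proof}
For $0<\xi<\bar\xi(y)$, the state $(y,\xi,\bar p(y))$ has $u<\bar u$ and
$v\le\bar v$. So $f>0$ and $g\le0$, and $H<r\W(y)$ because $H_\xi=f$. These states
are therefore regular. Take $\xi_n\uparrow\bar\xi(y)$, and let $z_n$ be the
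corresponding arcs on $]\alpha_n,y]$ from Lemma \ref{cont}. With
$M\doteq\max_{[0,y]}\bar\xi$, they satisfy
\[
p_n\ge\bar p(y),\qquad 0<V_n'\le M,\qquad V_n(y)\to\W(y).
\]
Take $\delta$ from Lemma \ref{slope}, and put $h=\delta/(2+2M)$. For large $n$,
that lemma applies to $z_n$ on $]\alpha_n,y]\cap[y-h,y]$, and gives there
\begin{equation}\label{gap}
\xi_n\ge\W'+\delta,\qquad V_n(x)\le\W(x)-\delta\,(y-x).
\end{equation}
Since $V_n(\alpha_n+)=\W(\alpha_n)$, it follows that $\alpha_n<y-h$.

By \eqref{gap} and Lemma \ref{key}(a), on each compact subinterval of $[y-h,y[$
the arcs $z_n$ stay in a fixed compact set of states with $f>0$. By Ascoli's
theorem, a subsequence converges locally uniformly to a solution $z$ of
\eqref{ode}. It is an arc by \eqref{gap}. It has $p\ge\bar p(y)$ and
$V(y-)=\W(y)$, so by Lemma \ref{key}(b) its only cluster state at $y$ is
$\bar z(y)$. Finally, continue $z$ to the left of $y-h$ by Lemma \ref{cont}.
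\end{proof}

\subsubsection{Construction of the equilibrium}

\begin{proof}[Proof of Theorem \ref{main}]
{\bf 1.} We first find the terminal state. At $(x^*,0,\theta)$ we have $f>0$ and
$H=0$. Let $[0,\xi_0[$ be the largest interval of $\xi$ on which
$(x^*,\xi,\theta)$ is a state with $f>0$ and $H<rB$. By \eqref{new} and
Lemma \ref{key}(a), $\xi_0\le\bar\xi(x^*)$. The same lemma then shows that the
state $(x^*,\xi_0,\theta)$ is regular. By maximality, $H=rB$ there.

\medskip
{\bf 2.} Put $x_0=x^*$. From this state, Lemma \ref{cont} gives an arc on
$]x_1,x_0]$. If $k\ge1$ and $x_k>0$, then $\W(x_k)\le\W(x_1)<B$. So
Lemma \ref{restart} gives an arc on some $]x_{k+1},x_k[$, which we extend to $x_k$
by $\bar z(x_k)$.

We claim that $x_N=0$ for some $N$. Otherwise $x_k\downarrow y\ge0$.
\begin{itemize}
\item Suppose $y>0$. On $]x_{k+1},x_k[$ we have $p\ge\bar p(x_k)$ and $V\ge\W(y)$.
For large $k$, Lemma \ref{slope} at $y$ gives $V'>\W'$ on this whole interval.
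This is impossible, since $V=\W$ at both ends.
\item Suppose $y=0$, and take $k\ge1$ with $x_k\le x^\flat$. Then $p\equiv1$ on
$]x_{k+1},x_k[$. Lemma \ref{slope} at $x_{k+1}$ gives $V'>\W'$, hence $V>\W$, just
to the right of $x_{k+1}$. This is impossible on an arc.
\end{itemize}

The pieces define $\xi,p^*,V^*$ and the controls $u^*,v^*$ on $]0,x^*]$. At $x=0$
set $p^*=1$ and $\xi=V^*=u^*=v^*=0$. By \eqref{end}, $V^*$ is continuous and $p^*$
is nonincreasing. Away from the points $x_k$ we have
$0<(V^*)'\le\max_{[0,x^*]}\bar\xi$, by \eqref{bd}. This proves the stated
regularity, monotonicity and bounds. At \emph{every} $x\in[0,x^*]$,
\begin{equation}\label{every}
rV^*(x)=H(x,\xi(x),p^*(x)),
\end{equation}
and $(u^*(x),v^*(x))$ is the minimizer in \eqref{H}.

\medskip
{\bf 3.} We check (i). Along any solution of \eqref{dyn}, we have
$\frac d{dt}V^*(x(t))=\xi(x(t))\,\dot x(t)$ for almost every $t<T_b$. Indeed, this
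is the chain rule if $x(t)$ is none of the $x_k$, and both sides vanish almost
everywhere on each set $\{t:x(t)=x_k\}$. By \eqref{H} and \eqref{every},
\[
\frac d{dt}\Big(e^{-rt}V^*(x(t))\Big)+e^{-rt}\,[L(u)+c(v)]\ge0,
\]
with equality if $(u,v)=(u^*(x),v^*(x))$. Integrating up to $T_b$, we see that
every control costs at least $V^*(y)$, and that every closed-loop solution costs
exactly $V^*(y)$.

\medskip
{\bf 4.} We check (ii). To $y\in\,]x_{k+1},x_k]$ assign the closed-loop solution
that increases with speed $f$ as long as $x<x_k$. On reaching $x_k$, it stays
there if $k\ge1$, and bankruptcy occurs if $k=0$. To $y=0$ assign the constant
solution. The function $P(t)=p^*(x(t))$ is continuous, by left continuity of
$p^*$, and satisfies
\begin{equation}\label{P}
\dot P=(a+v^*(x(t)))\,P-a .
\end{equation}
During the motion this is the equation $p'f=g$, and at rest both sides vanish.
Thus $\frac d{dt}(EP)=-aE$, and integrating up to $T_b$ gives (ii).
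\end{proof}

\begin{corollary}\label{small}
Assume (A1), (A2), $0<\mu<r$, $0<\theta\le1$ and $rB\le L(\kappa x^\flat)$. Let
$W$ be either $W_H$ or $W_c$. If $W(x^*)>B$, then the conclusions of
Theorem \ref{main} hold, and $V^*\le W$.
\end{corollary}

\begin{proof}
Condition (S) holds by Remark \ref{whenS}, and $\W(x^*)>B$ by \eqref{order}. For
$x\ge x^\flat$ and $p\le1$, the state $(x,pc'(0)/x,p)$ has $v=0$, and there
\begin{equation}\label{low}
H\ge\min_u\Big\{L(u)-\frac{c'(0)}{x^\flat}\,u\Big\}+\kappa c'(0)
=L(\kappa x^\flat)\ge rB .
\end{equation}
The bound $\theta\le\bar p(x^*)$ was used only in Step 1, and it is automatic if
$x^*\le x^\flat$. If $x^*>x^\flat$, then \eqref{low} gives
$\xi_0\le\theta c'(0)/x^*$. So $v=0$ and $g\le0$ at $(x^*,\xi_0,\theta)$, and
Lemma \ref{key}(a) still applies. Finally, $W=\W$ on $[0,x^\flat]$, while $W\ge B$
beyond $x^\flat$ by \eqref{low}. Hence $V^*\le\min\{\W,B\}\le W$.
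\end{proof}

\section{Dependence on the assumptions}

In both examples we take
\[
r=2,\qquad\mu=1,\qquad L(u)=\frac u{1-u},\qquad c(v)=\varepsilon\,(v+v^2),
\]
so that $\kappa=1$ and (A1), (A2) hold. Let $x>1$ and $K=a(x-1)$. Since
$\Phi(v_c)$ is finite, $p_cx<1$, and therefore $\varphi(x,p_c;u,v)\ge x(K-v)$ for
all controls. Choosing $x\xi=2\varepsilon K$ in \eqref{H} gives
\begin{equation}\label{WH}
W_H(x)\ge\frac\varepsilon2\,\min_{v\geq0}\{v^2+2K(K-v)\}
=\frac\varepsilon2\,a^2(x-1)^2 .
\end{equation}

The first example refutes Theorem 3.5 of \cite{MN}, and shows that (S) cannot be
removed from Theorem \ref{main}. The borrower escapes from a large debt by a short
burst of devaluation, which is much cheaper than any constant strategy. Strategies
that run down debt to escape inflation also appear in \cite{AAFG}.

\begin{proposition}\label{ex1}
Let $\varepsilon=1$, $\lambda=1$, $x^*=100$, $\theta=1/200$ and $B=20000$. Then
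\eqref{new} holds, and \eqref{old} holds for both meanings of $W$. However, there
is no equilibrium with $p^*$ nonincreasing.
\end{proposition}

\begin{proof}
{\bf 1.} Here $a=3$, and \eqref{WH} gives $W_H(x^*)\ge297^2/2>B$. If
$\bar p(x^*)<\theta$, then $m=\bar px^*<1/2$ and $\bar v=3/\bar p-3>597$. This
contradicts $1+2\bar v=mL'(m)<2$. So $\theta\le\bar p(x^*)$, and \eqref{order}
yields both \eqref{old} and \eqref{new}.

\medskip
{\bf 2.} Suppose an equilibrium has $p^*$ nonincreasing, so that $p^*\ge1/200$.
From $y\in\,]1/6,100[$, apply $u=0$ and $v=1200$. Then
\[
\dot x=\Big(\frac3{p^*(x)}-1202\Big)x\le-600\,x .
\]
The right side of the equation is measurable, bounded and bounded away from zero
on $[1/6,y]$, so a solution exists by separation of variables. It reaches $1/6$ in
time at most $(\ln600)/600$. From then on, keep $x=1/6$ by using $v=0$ and
$u=(3-2p^*(1/6))/6<1/2$. Therefore
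\[
V^*(y)\le c(1200)\,\frac{\ln600}{600}+\frac{L(1/2)}2
=2402\ln600+\frac12<15400 .
\]
Since $V^*(x^*)=20000$, the function $V^*$ is not continuous.
\end{proof}

The second example concerns the bound $V^*\le W$. It uses neither the continuity
of $V^*$ nor the monotonicity of $p^*$.

\begin{proposition}\label{ex2}
Let $\varepsilon=10^{-5}$, $\lambda=10^8-2$, $x^*=2$, $B=50$ and
$0<\theta\le p_c(x^*)$. Then \eqref{old} holds for both meanings of $W$. However,
no equilibrium satisfies $V^*(1/2)\le W_c(1/2)$, and hence none satisfies
$V^*\le W$.
\end{proposition}

\begin{proof}
{\bf 1.} Here $a=10^8$, and \eqref{old} follows from \eqref{WH} and \eqref{order}.
We have $W_c(1/2)\le L(1/2)/2=1/2$. Suppose that $V^*(1/2)\le1/2$, and follow the
equilibrium solution from $y=1/2$. Then $50e^{-2T_b}\le1/2$, so
\[
T_b>2,\qquad \int_0^2c(v)\,dt\le\frac{e^4}2<28 .
\]
By (ii), $P(t)=p^*(x(t))$ solves \eqref{P}. Hence the market value $m=Px$ of the
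debt obeys the usual budget equation $\dot m=m-u$. From \eqref{P} and the
Cauchy-Schwarz inequality,
\[
1-P(0)\le e^{-2a}+\int_0^2e^{-at}v\,dt
\le e^{-2a}+\Big(\frac{28}{2a\varepsilon}\Big)^{1/2}<0.12 .
\]
Thus $m(0)>0.44$.

\medskip
{\bf 2.} The velocity depends on the controls only through $u+mv$. So replacing
$(u,v)$ by $(u-mh,v+h)$, with $0\le h(t)\le u/m$, leaves the trajectory unchanged.
By optimality, $c'(v)\ge mL'(u)\ge m$ at almost every time when $u>0$. If in
addition $m\ge1/4$, this forces $v>10^4$ and $c(v)>10^3$. Hence $u\le10^{-3}c(v)$
almost everywhere on $\{m\ge1/4\}$. As long as $m\ge1/4$ and $t\le2$, we get
\[
e^{-t}m(t)\ge m(0)-\int_0^tu\,ds>0.44-0.028>0.4 .
\]
By continuity this holds on all of $[0,2]$. Then $x(2)\ge m(2)>0.4\,e^2>x^*$,
which contradicts $T_b>2$.
\end{proof}

\begin{remark}
The bound on $\theta$ in \eqref{new} cannot be relaxed uniformly in
$B<\W(x^*)$, whatever the costs. Let $\bar p(x^*)<\theta\le1$, and write
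$\bar u,\bar v$ for the rest controls at $x^*$. There is $u_0\in\,]0,\bar u[$ such
that $\varphi(x,p;u_0,\bar v)<0$ for all $p\ge\theta$ and all $x$ near $x^*$. Since
$\varphi(x,p;0,0)>0$ for $p\le1$, a control $s\cdot(u_0,\bar v)$ with $0<s<1$ keeps
$x$ constant. An equilibrium with nonincreasing price therefore has
\[
rB=rV^*(x^*-)\le L(u_0)+c(\bar v)<r\W(x^*).
\]
So there is none when $B$ is close enough to $\W(x^*)$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{AAFG} M.~Aguiar, M.~Amador, E.~Farhi and G.~Gopinath, Crisis and
commitment: inflation credibility and the vulnerability to sovereign debt crises,
NBER Working Paper 19516 (2013).

\bibitem{BMNP} A.~Bressan, A.~Marigonda, K.~T.~Nguyen and M.~Palladino, A
stochastic model of optimal debt management and bankruptcy, \emph{SIAM J.
Financial Math.} {\bf 8} (2017); arXiv:1609.05983.

\bibitem{BN} A.~Bressan and K.~T.~Nguyen, An equilibrium model of debt and
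bankruptcy, \emph{ESAIM Control Optim. Calc. Var.} {\bf 22} (2016), 953--982.

\bibitem{CGN} R.~Capuani, S.~Gilmore and K.~T.~Nguyen, A model of debt with
bankruptcy risk and currency devaluation, \emph{Minimax Theory Appl.} {\bf 5}
(2020), 251--274.

\bibitem{KP} F.~E.~Kydland and E.~C.~Prescott, Rules rather than discretion: the
inconsistency of optimal plans, \emph{J. Political Economy} {\bf 85} (1977),
473--491.

\bibitem{MN18} A.~Marigonda and K.~T.~Nguyen, A debt management problem with
currency devaluation, arXiv:1805.05043.

\bibitem{MN} A.~Marigonda and K.~T.~Nguyen, Solutions to a system of first order
H-J equations related to a debt management problem, arXiv:2102.03884 (February
2021). All our comments refer to this version. We have not checked the statements
of the version entitled \emph{A system of first order Hamilton-Jacobi equations
related to an optimal debt management problem}.

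\bibitem{NT} G.~Nu\~no and C.~Thomas, Monetary policy and sovereign debt
vulnerability, Banco de Espa\~na Working Paper 1517 (2015).

\end{thebibliography}

\end{document}
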